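# $\mathcal O(\varepsilon^{-D})$ Latent Dimension Suffices for Wasserstein-stable Set Functions: A Short Min–Max Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-decomposable networks compress a set of $N$ points in $[0,1]^D$ into one latent vector, whose dimension governs their cost. Zhou, Liang and Chen (2026) proved that dimension $\mathcal O(C_D\varepsilon^{-(3D+4)}\log(N+\varepsilon^{-D}))$ gives uniform error of order $\varepsilon^{2/(D+6)}$ for every target that is Lipschitz in the Wasserstein-1 metric. We give a short proof from the definitions. We first write the target as a min–max of averages of Lipschitz test functions. We then replace each test function by its interpolant on a grid. The resulting formula is already a DeepSets model, with continuous encoder, Lipschitz decoder, dimension at most $(3/\varepsilon)^D$ and error of order $\varepsilon$.

## 1. Introduction

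Point clouds and samples from a distribution carry no natural order, so a model that processes them should be *permutation-invariant*. DeepSets (Zaheer et al., 2017) achieve this by encoding each element separately, pooling the codes and decoding the result. To represent every continuous invariant function exactly, the pooled vector must grow with the set size $N$ (Wagstaff et al., 2019).

Zhou et al. (2026) showed that logarithmic growth is enough to approximate *Wasserstein-stable* targets. Their proof combines an entropy estimate for empirical measures, a Fourier energy bound, concentration of random features and a Hölder extension. A shorter proof can be assembled from the earlier sketch of Chen and Wang (2023), which reconstructs the input from a soft histogram. Both routes analyze how well the latent vector determines the input measure, and then build a decoder. This raises a question: *can the decoder be read off directly from the stability assumption?*

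We show that it can. Our contributions are the following.

▷ We prove the main theorem of Zhou et al. by one substitution in a min–max formula. The error bound and the continuity of the decoder follow from the same fact: changing every entry of a min–max by at most $\eta$ changes its value by at most $\eta$. The complete proof is in Sections 4.2–4.4 and invokes no external result.

▷ The proof gives a stronger statement (Table 1). It is deterministic, has explicit constants and removes the dependence on $N$. A width of this order is already implicit in Chen and Wang (2023), so what we claim as new is the argument.

*Table 1.* Guarantees for an $L_F$-Lipschitz target on sets of $N$ points.

| Study | Encoder | Uniform error | Latent dimension |
|---|---|---|---|
| Zhou et al. (2026) | Random, multiscale | $\widehat C_DL_F\,\varepsilon^{2/(D+6)}$ | $\mathcal O(C_D\varepsilon^{-(3D+4)}\log(N+\varepsilon^{-D}))$ |
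| **This paper** | Deterministic, one grid | $\sqrt D\,L_F\,\varepsilon$ | at most $(3/\varepsilon)^D$ |

## 2. Related Work

### 2.1. Latent Dimension of Set Architectures

**Exact representation and universality.** Dimension $2ND+1$ suffices to encode multisets injectively (Amir et al., 2023). Wagstaff et al. (2019) and Syed et al. (2026) give lower bounds for general continuous targets. Siegel et al. (2026) bound the number of network parameters needed for Hölder targets at fixed $N$.

**Histogram encoders.** De Bie et al. (2019) discretize measures with finite element functions to prove universality, and Pham and Warin (2022) use bins. The closest work is Chen and Wang (2023, Theorem 3.4). They pool a continuous partition of unity attached to a net of the domain. They then exhibit a transport plan showing that the resulting weighted net is close to the input. Our encoder is of the same kind.

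To deduce the theorem of Zhou et al. from this sketch, one evaluates the target at the reconstructed measure. That measure is generally not an $N$-point empirical measure, so the target must first be extended. One must also check that reconstruction is continuous in $W_1$, and define the decoder outside the probability simplex. Our proof reconstructs no measure, so it needs neither the transport plan nor these three further steps.

### 2.2. Min–Max Representations

Writing a Lipschitz function as an infimum of cones goes back to McShane (1934). Expanding each cone as a supremum of affine functions is also classical; see Evans and Souganidis (1984), and Guillen and Schwab (2018) for min–max formulas in Banach spaces. Fornasier et al. (2023) use finitely many dual potentials to approximate the Wasserstein distance to a fixed measure. Our observation is that interpolating the test functions inside the min–max formula produces a DeepSets decoder at once.

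## 3. Problem Setup and Theoretical Background

### 3.1. Invariance and Architectures

We work in the setting of Zhou et al. (2026). Let $\mathcal K=[0,1]^D$. An input $\mathbf x=(x_1,\dots,x_N)\in\mathcal K^N$ has empirical measure $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$, and $\mathcal P_N(\mathcal K)$ denotes the set of these measures. The target is $f(\mathbf x)=F(\mu_{\mathbf x})$, where $F:\mathcal P_N(\mathcal K)\to\mathbb R$.

An encoder $\psi:\mathcal K\to\mathbb R^m$ and a decoder $\rho:\mathbb R^m\to\mathbb R$ define the DeepSets model

$$
h(\mathbf x)=\rho\Big(\frac1N\sum_{i=1}^N\psi(x_i)\Big)=\rho\big(\Psi(\mu_{\mathbf x})\big),
\qquad \Psi(\mu):=\int\psi\,d\mu .
$$

### 3.2. Wasserstein Stability

Let $\mathcal S$ be the set of functions $s:\mathcal K\to\mathbb R$ that are 1-Lipschitz for the Euclidean norm and satisfy $s(0)=0$. Every $s\in\mathcal S$ has $|s|\le\sqrt D$. The Wasserstein-1 distance is

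$$
W_1(\mu,\nu)=\sup_{s\in\mathcal S}\Big(\int s\,d\mu-\int s\,d\nu\Big). \tag{1}
$$

This is the definition in Zhou et al. (2026, Eq. (4)). Requiring $s(0)=0$ loses nothing because constants cancel, and no absolute value is needed because $\mathcal S=-\mathcal S$.

**Assumption 1 (Wasserstein Stability).** There is $L_F>0$ such that $|F(\mu)-F(\nu)|\le L_FW_1(\mu,\nu)$ for all $\mu,\nu\in\mathcal P_N(\mathcal K)$.

## 4. Main Results

### 4.1. Size-independent Width Sufficiency

**Theorem 1.** *Let $F$ satisfy Assumption 1 and let $\varepsilon\in(0,1)$. There are a continuous encoder $\psi:\mathcal K\to\mathbb R^m$, depending only on $D$ and $\varepsilon$, and a Lipschitz decoder $\rho:\mathbb R^m\to\mathbb R$ such that*

$$
m\le(3/\varepsilon)^D
\qquad\text{and}\qquad
\sup_{\mathbf x\in\mathcal K^N}|f(\mathbf x)-h(\mathbf x)|\le\sqrt D\,L_F\,\varepsilon .
$$

We record three consequences.

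**First, Theorem 1 of Zhou et al. follows in full.** That theorem asserts, with high probability, the existence of an encoder and a continuous decoder with the error and width in the first row of Table 1. With $\beta=2/(D+6)$, we have

$$
\varepsilon\le\varepsilon^\beta,
\qquad
(3/\varepsilon)^D\le\frac{3^D}{\log 2}\,\varepsilon^{-(3D+4)}\log(N+\varepsilon^{-D}).
$$

It therefore holds with $\widehat C_D=\sqrt D$ and $C_D=3^D$. Any larger width is obtained by appending zero coordinates that the decoder ignores. Nothing in our construction is random, so the conclusion holds with probability one.

**Second, the cost of a given accuracy decreases.** An error $\tau<\sqrt D L_F$ is achieved with width at most $(3\sqrt D\,L_F/\tau)^D$. The exponent of $L_F/\tau$ is $D$, compared with $(3D+4)(D+6)/2$ in Zhou et al.

**Third, the set size plays no role.** The proof works unchanged when $\mathcal P_N(\mathcal K)$ is replaced by any nonempty family of Borel probability measures on $\mathcal K$. If $F$ is stable on $\bigcup_N\mathcal P_N(\mathcal K)$, one model serves all set sizes.

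**Proof outline.** We choose an encoder from which the average of each test function can be estimated linearly (Section 4.2). We substitute this estimate into a min–max formula for $F$ (Section 4.3). We then compare the two formulas entry by entry (Section 4.4).

### 4.2. Grid Encoder

Let $n=\lceil1/\varepsilon\rceil$ and $G=\{0,\frac1n,\dots,1\}^D$. We use one latent coordinate for each grid point, so $m=(n+1)^D\le(3/\varepsilon)^D$. For $g\in G$, take the usual hat function

$$
\psi_g(x)=\prod_{k=1}^D\max\big\{0,\;1-n|x^{(k)}-g^{(k)}|\big\}, \tag{2}
$$

where superscripts denote coordinates.

These functions are continuous and nonnegative, and they sum to one. Indeed, when $D=1$ and $x\in[\frac in,\frac{i+1}n]$, the only possibly nonzero values are $1-(nx-i)$ and $nx-i$. For general $D$, the sum over $G$ factors into $D$ such sums.

Moreover, $\psi_g(x)=0$ unless $\|x-g\|_2\le\sqrt D/n$. Hence, for $s\in\mathcal S$ and $x\in\mathcal K$,

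$$
\Big|\sum_{g}s(g)\psi_g(x)-s(x)\Big|\le\sum_g\psi_g(x)\,|s(g)-s(x)|\le\frac{\sqrt D}{n}.
$$

Averaging over $x$ with respect to any $\mu\in\mathcal P_N(\mathcal K)$ gives

$$
\Big|\sum_{g}s(g)\Psi_g(\mu)-\int s\,d\mu\Big|\le\frac{\sqrt D}{n}. \tag{3}
$$

### 4.3. Min–Max Decoder

Assumption 1 gives $F(\mu)\le F(\nu)+L_FW_1(\mu,\nu)$, with equality at $\nu=\mu$. By (1), therefore,

$$
F(\mu)=\inf_{\nu\in\mathcal P_N(\mathcal K)}\ \sup_{s\in\mathcal S}\ \Big\{F(\nu)+L_F\Big(\int s\,d\mu-\int s\,d\nu\Big)\Big\}. \tag{4}
$$

The input $\mu$ appears on the right only through $\int s\,d\mu$. We define the decoder by replacing this term as (3) suggests. For $z\in\mathbb R^m$, set

$$
\rho(z)=\inf_{\nu\in\mathcal P_N(\mathcal K)}\ \sup_{s\in\mathcal S}\ \Big\{F(\nu)+L_F\Big(\sum_g s(g)z_g-\int s\,d\nu\Big)\Big\}. \tag{5}
$$

### 4.4. Uniform Approximation Analysis

Suppose two real arrays indexed by $(\nu,s)$ satisfy $a-\eta\le b\le a+\eta$ entrywise. Taking $\sup_s$ and then $\inf_\nu$ preserves both inequalities. So if $\inf\sup a$ is finite, then $\inf\sup b$ is finite and lies within $\eta$ of it. We use this twice.

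*Accuracy.* At $z=\Psi(\mu)$, corresponding entries of (4) and (5) differ by at most $\sqrt D\,L_F/n$, by (3). Thus $\rho(\Psi(\mu))$ is finite, and

$$
|F(\mu)-\rho(\Psi(\mu))|\le\sqrt D\,L_F\,\varepsilon\qquad\text{for every }\mu\in\mathcal P_N(\mathcal K).
$$

*Continuity.* Since $|s|\le\sqrt D$, replacing $z$ by $z'$ changes each entry of (5) by at most $\sqrt D\,L_F\|z-z'\|_1$. As $\rho$ is finite at one point, it is finite everywhere, and

$$
|\rho(z)-\rho(z')|\le\sqrt D\,L_F\,\|z-z'\|_1\qquad\text{for all }z,z'\in\mathbb R^m .
$$

This proves Theorem 1. $\square$

## 5. Conclusion

A Wasserstein-stable function is a min–max of averages of Lipschitz test functions, and one grid interpolates all of these test functions simultaneously. These two facts give the theorem of Zhou et al. (2026), with a smaller error and a latent dimension independent of $N$. Appendix A, which is not needed for the theorem, recovers some additional regularity of their construction. Appendix B states the limitations.

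## Appendices

### A. Regularity Uniform in the Accuracy

In the course of their proof, Zhou et al. obtain a $\sqrt{8/3}$-Lipschitz pooled encoder and a $\beta$-Hölder decoder, where $\beta=2/(D+6)$. Both bounds are in the Euclidean norm, with constants independent of $\varepsilon$ and $N$. Their theorem does not assert these properties. A reader who wants them can apply their dyadic weights and Hölder decoder to the hat functions (2), as follows.

**Proposition A.1.** *Under the hypotheses of Theorem 1, there are an encoder $\widetilde\psi$ of width at most $2(4/\varepsilon)^D$ and a decoder $\widetilde\rho$ with uniform error at most $2\sqrt D L_F\varepsilon$ such that*

$$
\|\widetilde\Psi(\mu)-\widetilde\Psi(\nu)\|_2\le\sqrt{4/3}\;W_1(\mu,\nu),
\qquad
|\widetilde\rho(z)-\widetilde\rho(z')|\le A_DL_F\|z-z'\|_2^\beta .
$$

*Here $\widetilde\Psi(\mu)=\int\widetilde\psi\,d\mu$ and $A_D=4\sqrt D+2^{1+D/2}D$.*

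*Proof.* **Step 1: The encoder.** Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $\psi^j$ be the encoder (2) with $n=2^j$; its width is $m_j\le2^{(j+1)D}$. Define the concatenation

$$
\widetilde\psi=\bigoplus_{j=0}^J\frac{4^{-j}}{2\sqrt D}\,\psi^j .
$$

Its width is at most $2\cdot2^{(J+1)D}\le2(4/\varepsilon)^D$.

On each grid interval, two one-dimensional hats have slopes $\pm2^j$ and the others vanish. The hats in each remaining coordinate sum to one. Changing coordinates one at a time therefore gives

$$
\|\psi^j(x)-\psi^j(y)\|_2\le\|\psi^j(x)-\psi^j(y)\|_1\le2^{j+1}\|x-y\|_1\le 2^{j+1}\sqrt D\,\|x-y\|_2 .
$$

Thus $\widetilde\psi$ has Lipschitz constant at most $(\sum_j4^{-j})^{1/2}\le\sqrt{4/3}$. For every unit vector $u$, the function $\sqrt{3/4}\,\langle u,\widetilde\psi(\cdot)-\widetilde\psi(0)\rangle$ lies in $\mathcal S$. The first inequality of the proposition now follows from (1).

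**Step 2: Separation.** Put $t=\|\widetilde\Psi(\mu)-\widetilde\Psi(\nu)\|_2$. We claim that

$$
W_1(\mu,\nu)\le2\sqrt D\,\varepsilon+A_Dt^\beta. \tag{6}
$$

For $t>1$ this holds because $W_1\le2\sqrt D$. Suppose $t\le1$. For each $j\le J$, apply (3) with $n=2^j$ to both measures, and then use Cauchy–Schwarz:

$$
W_1(\mu,\nu)\le2\sqrt D\,2^{-j}+\sqrt{Dm_j}\cdot2\sqrt D\,4^jt
\le2\sqrt D\,2^{-j}+2^{1+D/2}D\,(2^jt^\beta)^{1/\beta-1}\,t^\beta .
$$

The second inequality uses $1/\beta-1=D/2+2$. Choose the largest $j\in\{0,\dots,J\}$ with $2^jt^\beta\le1$. If $j=J$, then $2^{-j}\le\varepsilon$. Otherwise $2^{-j}<2t^\beta$. In both cases (6) follows.

**Step 3: The decoder.** Set

$$
\widetilde\rho(z)=\inf_{\nu\in\mathcal P_N(\mathcal K)}\big\{F(\nu)+A_DL_F\|z-\widetilde\Psi(\nu)\|_2^\beta\big\}.
$$

At $z=\widetilde\Psi(\mu)$, the entry $\nu=\mu$ equals $F(\mu)$. By (6) and Assumption 1, every entry is at least $F(\mu)-2\sqrt DL_F\varepsilon$. This gives the error bound. Since $|a^\beta-b^\beta|\le|a-b|^\beta$ for $a,b\ge0$, replacing $z$ by $z'$ changes each entry by at most $A_DL_F\|z-z'\|_2^\beta$. This gives finiteness everywhere and the Hölder bound. $\square$

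### B. Limitations

Like the theorem of Zhou et al., Theorem 1 bounds only the latent dimension. It does not bound the cost of evaluating or learning the decoder, and we prove no lower bound. Our encoder differs from theirs, so we do not reprove their auxiliary separation estimate for random Fourier features (their Lemma 4.3).
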